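# Testing for additivity in quantile regression below the rate of additive estimation

Claude

*Autonomous unpublished manuscript*

**Abstract** Dette, Guhlich and Neumeyer (2015) showed that a kernel statistic for additivity of a conditional quantile is asymptotically normal if its bandwidth $g$ is small enough to hide the error of the additive fit. This confines their theory to local alternatives larger than $n^{-2/5}$. We correct the residuals in their statistic and obtain the same null limit for every bandwidth with $g\to0$ and $n^2g^d\to\infty$, in any fixed dimension $d\ge2$, provided that the additive components are Hölder continuous of order $s>1/2$. The data are i.i.d., and the design density is bounded above and below. The conditional density of the response is bounded, and it is Lipschitz and bounded below near the quantile. Neither density has to be continuous in the predictor. The bandwidth can then be chosen to detect local alternatives of any prescribed order larger than $n^{-1/2}$. For $s\le1/2$ the results hold down to alternatives of order $n^{-\beta}$ with $\beta<s$, and no test works uniformly over the model if $\beta>s$. On a slowly refined grid of quantile levels the statistic converges to a time-changed Ornstein–Uhlenbeck process.

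**Keywords** Quantile regression · Additive model · Specification test · Bias correction · Local alternatives

## 1 Introduction

Regression quantiles (Koenker and Bassett 1978) describe the effect of a predictor on the whole distribution of a response, without moment conditions. With several predictors a fully nonparametric fit is imprecise, and one often assumes that the quantile surface is a sum of univariate functions. Estimators for this model are due to De Gooijer and Zerom (2003), Horowitz and Lee (2005), Lee et al. (2010) and Dette and Scheder (2011). Their consistency depends on additivity, which should therefore be tested. For conditional means this problem is treated by Gozalo and Linton (2001), Dette and von Lieres und Wilkau (2001) and Abramovich et al. (2009).

For conditional quantiles, Dette et al. (2015) inserted the residual signs of an additive fit into the kernel statistic of Zheng (1996). With bandwidth $g$, their statistic has a normal limit under the null hypothesis and detects local alternatives of order $n^{-1/2}g^{-d/4}$. Their assumptions imply $ng^d\to\infty$ and $g^{d/2}=o(n^{-1/5})$, so these alternatives are larger than $n^{-2/5}$. They also require at least $d$ derivatives of the design density.

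Later work has similar restrictions. Breunig (2020) obtains a normal limit for a series test of additivity in a model with instruments, under rate conditions that again make the estimation error negligible. Ai et al. (2026) construct an adaptive Bonferroni test for general restrictions in the instrumental model, including additivity. Its separation rate contains a term for the complexity of the null hypothesis, which is polynomially larger than $n^{-1/2}$ at any finite smoothness. They show that this term is necessary for their model and their classes of alternatives. We know of no test of quantile additivity that has been shown to have a pivotal limit while detecting alternatives smaller than $n^{-s/(2s+1)}$, the error with which components of smoothness $s$ can be estimated.

We construct such a test for exogenous predictors. It has the form of the statistic of Dette et al. (2015), but uses corrected residuals. Suppose that the densities are bounded above and below and Lipschitz in the response, in the sense of Assumption 3. If $s>1/2$, the normal limit then holds whenever $g\to0$ and $n^2g^d\to\infty$. These conditions are needed even when the quantile function is known. If $s\le1/2$, one more bandwidth condition appears, and we prove that its exponent is optimal.

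Several ingredients are borrowed.

- Iterated bias correction on a fine sieve is the idea behind higher-order influence functions (Robins et al. 2008). Liu et al. (2017) use it without smoothness of the design, and Zhang et al. (2026) apply it to quantile treatment effects.
- The use of two independently trained residuals follows Newey and Robins (2018).
- Our pilot estimate has the two-stage form of Horowitz and Lee (2005), and our recursion is a linear Robbins–Monro (1951) scheme.

The new step is a correction of the sign residuals that is exactly linear in the estimated functions. It is applied at increasing resolutions with widening windows, and we show that its noise does not affect the limit at any admissible bandwidth.

Section 2 defines the statistic. Section 3 gives its limit under the null hypothesis, under local alternatives and jointly over quantile levels. Section 4 contains the lower bounds. The proofs are in Appendices A, B and C.

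## 2 Preliminaries: corrected residuals

Let $Z_i=(X_i,Y_i)$, $i=1,\dots,n$, be i.i.d., where $X_i$ has density $f$ on $[0,1]^d$ and $d\ge2$ is fixed. Write $F(y|x)$, $p(y|x)$ and $Q(\tau|x)$ for the conditional distribution function, density and quantile of $Y_i$. We fix $\tau\in(0,1)$, abbreviate $Q(x)=Q(\tau|x)$, and test

$$H_0:\quad Q(x)=\sum_{k=1}^d Q_k(x_k)\quad\text{for some functions }Q_1,\dots,Q_d .$$

For a kernel $L$, a weight function $\pi$ and a bandwidth $g=g_n$, put

$$\Lambda(x,x')=g^{-d}L\Big(\frac{x-x'}{g}\Big)\pi(x)\pi(x'),\qquad \delta=n^{-1/2}g^{-d/4}.$$

The test statistic is

$$T_n=\frac1{n'(n'-1)}\sum_{i,i'\in\mathcal I,\ i\ne i'}\Lambda(X_i,X_{i'})\,\widehat R(Z_i)\,\widehat R'(Z_{i'}). \tag{1}$$

Here $\mathcal I$ is a set of $n'=n(1-o(1))$ indices. The functions $\widehat R$ and $\widehat R'$ are computed from the other observations and estimate

$$R^*(z)=I\{y\le Q(x)\}-\tau,\qquad z=(x,y).$$

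Their construction uses a number $s\in(0,1]$, which is a lower bound for the smoothness of the components.

**Assumption 1** The kernel $L$ is bounded and supported in $[-1,1]^d$, with $L(u)=L(-u)$ and $\int L=1$. The weight $\pi$ is bounded and measurable on $[0,1]^d$, and $\int\pi^2>0$.

**Assumption 2** We have $g\to0$ and $n^2g^d\to\infty$. If $s\le1/2$, then also $n^{1-2\beta}g^{d/2}=O(1)$ for some $\beta\in(0,s)$.

If $s>1/2$ we put $\beta=1/2$. In both cases

$$\delta\to0,\qquad n^{-\beta}=O(\delta),\qquad \beta<\min\{s,\,2s/(2s+1)\}.$$

Fix exponents $1/(2s+1)=\kappa_0<\kappa_1<\dots<\kappa_J<1$ such that

$$s\kappa_J>\beta,\qquad \frac{1-\kappa_j}{2}+s\kappa_{j-1}>\beta\quad(j=1,\dots,J). \tag{2}$$

The affine function $(1-\kappa)/2+s\kappa$ equals $2s/(2s+1)$ at $\kappa_0$ and $s$ at $1$. Hence every sufficiently fine grid with $\kappa_J$ close to one satisfies (2). For $s=1$ one may take $J=1$ and $\kappa_1=5/9$.

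Let $K_j$ be the smallest power of two with $K_j\ge n^{\kappa_j}$, and set

$$b_j=\sqrt{K_j/n}+\delta,\qquad \omega=\min\{\log n,(g+\delta)^{-1/6}\},\qquad m=\lfloor n/\omega\rfloor,\qquad N=\lceil\log^3n\rceil .$$

We reserve $2J+2$ disjoint subsamples of size $m$, and $\mathcal I$ indexes the remaining observations. Since $\omega\to\infty$, this is possible for all large $n$.

A *slab* at level $j$ in direction $k$ is a set $\{x:x_k\in[r/K_j,(r+1)/K_j)\}$, the last interval being closed. Let $V_j$ be the span of the indicators of all slabs at level $j$. These are nested spaces of additive step functions. Let $P_{j,k}$ denote Lebesgue averaging over the slabs in direction $k$, and $\bar P$ averaging over the cube. The orthogonal projection of $L^2([0,1]^d)$ onto $V_j$ and its kernel are

$$\Pi_j=\sum_{k=1}^dP_{j,k}-(d-1)\bar P,\qquad \Pi_j(x,x')=K_j\,\#\{\text{slabs at level $j$ containing $x$ and $x'$}\}-(d-1).$$

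In particular $\int\Pi_j(x,x')^2dx'=\Pi_j(x,x)\le dK_j$.

*The pilot estimate.* Let $\rho(u)=u(\tau-I\{u<0\})$. On the first subsample, let $\tilde q$ minimize $\sum_i\rho(Y_i-v(X_i))$ over $v\in V_0$ with $\|v\|_\infty\le\omega$. On the second subsample, for each slab $B$ at level $0$, let $t_B$ be the empirical $\tau$-quantile of the values $Y_i-\tilde q(X_i)$ with $X_i\in B$, or zero if there are none. Put

$$q(x)=\tilde q(x)+\sum_{B\ni x}t_B,\qquad R_0(z)=I\{y\le q(x)\}-\tau,\qquad D_j(z)=\frac{I\{|y-q(x)|\le b_j\}}{2b_j}.$$

*The corrections.* For $j=1,\dots,J$ take a fresh subsample. Choose in it disjoint batches $\mathcal B_1,\dots,\mathcal B_N$ of sizes $m_t=\lfloor m/(2(N-t+1)^2)\rfloor$. Starting from $U_{j,0}=0$, define

$$U_{j,t}(x)=U_{j,t-1}(x)+\frac1{\omega m_t}\sum_{i\in\mathcal B_t}\Pi_j(x,X_i)\big\{R_{j-1}(Z_i)-D_j(Z_i)U_{j,t-1}(X_i)\big\}, \tag{3}$$

and then

$$U_j=U_{j,N},\qquad R_j(z)=R_{j-1}(z)-D_j(z)U_j(x).$$

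We set $\widehat R=R_J$. Repeating the corrections with the same pilot and the last $J$ subsamples gives $\widehat R'$.

The motivation is as follows. The conditional mean of $D_j$ is close to $p(Q(x)|x)$, so subtracting $D_jU_j$ imitates the replacement of $q$ by $q-U_j$. The operation is linear in $U_j$. Noise in $U_j$ therefore creates no bias, and the resolution can be much finer than that of a good estimate of $Q$. Fine resolutions need wide windows $b_j$, which is affordable because the earlier levels leave little to correct. Finally, the noise is additive up to bounded weights, so it occupies only $O(1/g)$ of the $g^{-d}$ degrees of freedom of the statistic. The two independent copies keep its square out of (1).

## 3 Asymptotic theory

The distribution of $Z_i$ may depend on $n$, subject to the following conditions with a fixed constant $M\ge1$. The procedure does not use $M$.

**Assumption 3**

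1. $1/M\le f\le M$ on $[0,1]^d$.
2. $p(y|x)\le M$ for all $x,y$. On $[Q(x)-1/M,\,Q(x)+1/M]$ the function $p(\cdot|x)$ is at least $1/M$ and has Lipschitz constant at most $M$.
3. $Q=Q_0+\delta l$, where $l$ is measurable, $\|l\|_\infty\le M$, $\|Q_0\|_\infty\le M$, and $Q_0(x)=\sum_kQ_{0k}(x_k)$ with $|Q_{0k}(u)-Q_{0k}(u')|\le M|u-u'|^s$.

The null hypothesis corresponds to $l=0$. Define

$$\sigma_n^2=2\tau^2(1-\tau)^2g^dE\Lambda^2(X_1,X_2).$$

Let $\hat\sigma_n^2$ be obtained by replacing the expectation by the average over pairs of distinct indices in $\mathcal I$. Put $S_n=ng^{d/2}T_n/\hat\sigma_n$, with $S_n=0$ if $\hat\sigma_n=0$.

**Theorem 1** *Under Assumptions 1–3 with $l=0$,*

$$S_n\xrightarrow{\mathcal D}\mathcal N(0,1).$$

*If $f$ does not depend on $n$, then*

$$ng^{d/2}T_n\xrightarrow{\mathcal D}\mathcal N(0,\sigma^2),\qquad \sigma^2=2\tau^2(1-\tau)^2\int L^2(u)\,du\int\pi^4(x)f^2(x)\,dx . \tag{4}$$

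*In particular, for $s>1/2$ these limits hold for every bandwidth with $g\to0$ and $n^2g^d\to\infty$.*

Arbitrary sequences of distributions are allowed. Thus the test that rejects when $S_n$ exceeds the normal quantile $u_{1-\alpha}$ has asymptotic level $\alpha$ uniformly over the null distributions in Assumption 3.

**Remark 1** The limit (4) is that of Theorem 1 in Dette et al. (2015). Parts 1 and 2 of our Assumption 3 follow from their Assumption 4. Their proof also uses Taylor expansions of $F(y|\cdot)$, whose smoothness is specified in their Assumption 6. Smoothness of that kind makes $Q$ Lipschitz, which is our case $s=1$.

The two conditions that remain for $s>1/2$ cannot be dropped. If $n^2g^d$ is bounded, then with probability bounded away from zero no two predictors are within sup-distance $g$, and $T_n=0$. If $g$ is fixed, even the statistic built from $R^*$ is a degenerate U-statistic with a fixed kernel, and its limit is not normal.

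We turn to local alternatives. Let $w(x)=f(x)p(Q(x)|x)$. In $L^2(w\,dx)$, let $l_j$ be the residual of $l$ after projection onto $V_j$, and $l^\perp$ its residual after projection onto all additive functions. Put

$$\mu_n=\iint\Lambda(x,x')\,(wl_J)(x)\,(wl_J)(x')\,dx\,dx'.$$

**Theorem 2** *Under Assumptions 1–3, $S_n-\mu_n/\sigma_n\xrightarrow{\mathcal D}\mathcal N(0,1)$. Moreover:*

(a) *If $f$, $w$ and $l$ do not depend on $n$, then*

$$ng^{d/2}T_n\xrightarrow{\mathcal D}\mathcal N(\mu,\sigma^2),\qquad \mu=\int\pi^2w^2(l^\perp)^2 .$$

(b) *Suppose that $l$ does not depend on $n$ and is not almost everywhere equal to an additive function. If $\pi\equiv1$ and $L$ is positive definite, then $\liminf\mu_n/\sigma_n>0$, however $f$ and $p$ vary with $n$.*

A product of triangular kernels is admissible in (b). If $s>1/2$ and $\delta_n\to0$ is any sequence with $\sqrt n\,\delta_n\to\infty$, then $g=(n\delta_n^2)^{-2/d}$ satisfies Assumption 2. The test then has nontrivial power against $Q_0+\delta_nl$, whatever the dimension.

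The next result allows additivity to be tested over a range of quantile levels. Let $\mathcal T\subset(0,1)$ be a compact interval. Compute $S_n(\tau)$, with the same sample split, on a grid of $\lfloor\omega\rfloor$ equidistant points spanning $\mathcal T$. Write $[\tau]$ for a grid point nearest to $\tau$.

**Theorem 3** *Let Assumptions 1 and 2 hold, and let Assumption 3 hold for every $\tau\in\mathcal T$ with the same $s$ and $M$. Then*

$$\Big(S_n([\tau])-\frac{\mu_n([\tau])}{\sigma_n([\tau])}\Big)_{\tau\in\mathcal T}\xrightarrow{\mathcal D}\mathbb G\quad\text{in }\ell^\infty(\mathcal T),$$

*where $\mathbb G$ is the continuous centered Gaussian process with*

$$E\,\mathbb G(\tau)\mathbb G(\tau')=\exp\Big(-\Big|\log\frac{\tau}{1-\tau}-\log\frac{\tau'}{1-\tau'}\Big|\Big).$$

*The centering vanishes if $l=0$ for all $\tau\in\mathcal T$.*

For fixed alternatives we add a power enhancement term in the sense of Fan et al. (2015). Let $\mathcal S_n$ consist of the functions that are bounded by $\log n$ and constant on the dyadic cubes of side $2^{-\lfloor\log\log n\rfloor}$. Put

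$$\Delta_n=\max_{v\in\mathcal S_n}\frac1{n'}\sum_{i\in\mathcal I}\big\{\rho(Y_i-\tilde q(X_i))-\rho(Y_i-v(X_i))\big\}.$$

**Proposition 1** *Let Assumptions 1 and 2 hold, and reject $H_0$ if $S_n>u_{1-\alpha}$ or $\Delta_n>1/\log n$. Under Assumption 3 with $l=0$, the rejection probability tends to $\alpha$. It tends to one for every fixed distribution that satisfies parts 1 and 2 of Assumption 3 and for which $Q$ is bounded and not almost everywhere equal to an additive function.*

**Remark 2** These results concern the corrected statistic (1), and not the original statistic of Dette et al. (2015). We do not extend their limit law under fixed alternatives. The tuning sequences were chosen for the proofs, and we make no claim about small samples.

## 4 Optimality of the bandwidth condition

In this section $\delta=\delta_n\to0$ is any positive sequence. Let $\mathcal P_n(l)$ be the set of distributions that satisfy Assumption 3 with a given function $l$.

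**Theorem 4** *Let $s\in(0,1]$ and $M\ge4/\min(\tau,1-\tau)$, and fix a measurable $l$ with $\|l\|_\infty\le M$. Suppose that either*

(a) *$\delta_n=o(n^{-2s/(2s+1)})$, or*

(b) *$l$ takes finitely many values and $\delta_n=O(n^{-\beta})$ for some $\beta>s$.*

*Then every sequence of tests $\phi_n$ satisfies*

$$\limsup_{n\to\infty}\Big(\inf_{P\in\mathcal P_n(l)}E_P\phi_n-\sup_{P\in\mathcal P_n(0)}E_P\phi_n\Big)\le0 .$$

For $s<1/2$ we have $2s/(2s+1)<1/2$. By (a), no test then has the uniform level of Theorem 1 and the power of Theorem 2(b) at all bandwidths, even in a single smooth direction $l$. Thus $1/2$ is the smoothness threshold. By (b), the condition $\beta<s$ in Assumption 2 cannot be relaxed to any $\beta\in(s,1/2)$. For $s\le1/2$, the boundary case $\delta_n=n^{-s+o(1)}$ is not decided here.

## Appendix A: proof of Theorems 1 and 2

Norms and inner products refer to Lebesgue measure on the cube. The letters $c,C$ denote positive constants, and $n$ is large. All bounds are uniform over the distributions in Assumption 3 and over $\tau$ in a compact subset of $(0,1)$.

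Let $T_n^*$ be the statistic (1) with $R^*$ in place of both residuals. We shall show that

$$ng^{d/2}T_n^*/\sigma_n\xrightarrow{\mathcal D}\mathcal N(0,1),\qquad \hat\sigma_n/\sigma_n\xrightarrow{P}1,\qquad c\le\sigma_n\le C, \tag{5}$$

and that, for every $\eta>0$,

$$P\big(|ng^{d/2}(T_n-T_n^*)-\mu_n|>\eta\big)=O(\omega^{-2}). \tag{6}$$

The symmetric operator $\mathcal Lh(x)=\int\Lambda(x,x')h(x')dx'$ is uniformly bounded on $L^2$, so $\mu_n$ is bounded. The assertions about $S_n$ therefore follow from (5) and (6).

By continuity of translations in $L^2$, we have $\mathcal Lh\to\pi^2h$ for fixed $h$, and $\sigma_n\to\sigma$ for fixed $f$. This gives (4). For fixed $w$ and $l$ we have $l_J\to l^\perp$ in $L^2$, because additive dyadic step functions are dense among the additive functions. Hence $\mu_n\to\mu$, which proves Theorem 2(a).

For (b), let $a>0$ be the $L^2$ distance of $l$ from the closed subspace of additive functions. Then $\langle wl_J,l\rangle=\int wl_J^2\ge a^2/M^2$. Since $\mathcal L$ is positive semidefinite and $\mathcal Ll\to l$, the Cauchy–Schwarz inequality yields

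$$\mu_n\ge\frac{\langle wl_J,\mathcal Ll\rangle^2}{\langle l,\mathcal Ll\rangle}\ge\frac{a^4}{M^4\|l\|_2^2}+o(1).$$

### Proof of (5)

The quantity $g^dE\Lambda^2(X_1,X_2)$ is within a factor $M^2$ of its value for $f\equiv1$, which tends to $\int L^2\int\pi^4>0$. This bounds $\sigma_n$. Also

$$|\Lambda|\le Cg^{-d},\qquad \sup_xE|\Lambda(x,X_1)|\le C. \tag{7}$$

Hence $\operatorname{Var}\hat\sigma_n^2=O(n^{-1}+n^{-2}g^{-d})\to0$.

The variables $F_i=F(Y_i|X_i)$ are i.i.d. uniform and independent of the predictors. For a bounded symmetric function $h$ with $\int_0^1h(u,u')du'=0$, put

$$G_n(h)=\Big\{\binom{n'}2E\Lambda^2(X_1,X_2)\Big\}^{-1/2}\sum_{i<i'\text{ in }\mathcal I}\Lambda(X_i,X_{i'})h(F_i,F_{i'}).$$

Its variance is $\iint h^2$. The terms of its fourth moment correspond to multigraphs with four edges, and a term vanishes if some vertex has degree one. By (7), the remaining terms contribute as follows.

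- A quadruple edge gives $O(n^{-2}g^{-d})$.
- Two adjacent double edges, or a triangle with one doubled edge, give $O(1/n)$.
- A four-cycle gives $O(g^d)$.
- Two disjoint double edges give $3(\iint h^2)^2+o(1)$.

We use the theorem of de Jong (1987). It concerns sums $G=\sum_{i<i'}G_{ii'}$ of variance one, where $G_{ii'}$ is a function of the independent variables $Z_i,Z_{i'}$ with conditional mean zero given either of them. It states that $G$ is asymptotically standard normal if $\max_i\sum_{i'}EG_{ii'}^2\to0$ and $EG^4\to3$. Here the maximum is $O(1/n)$, so

$$G_n(h)\xrightarrow{\mathcal D}\mathcal N\Big(0,\iint h^2\Big),\qquad EG_n(h)^4\to3\Big(\iint h^2\Big)^2. \tag{8}$$

With $h_\tau(u,u')=(I\{u\le\tau\}-\tau)(I\{u'\le\tau\}-\tau)$ we have, almost surely,

$$\frac{ng^{d/2}T_n^*}{\sigma_n}=\frac{n}{\sqrt{n'(n'-1)}}\;\frac{G_n(h_\tau)}{\tau(1-\tau)}. \tag{9}$$

This proves (5). $\square$

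### Proof of (6)

Put $\varepsilon_j=K_j^{-s}\log^4n+\omega\delta$. We have $\omega\le\log n$, $g+\delta\le\omega^{-6}$ and $K_0/n\asymp K_0^{-2s}$. Together with (2), $2s\kappa_0>\beta$ and $n^{-\beta}=O(\delta)$, this gives

$$K_J^{-s}=o(\delta),\qquad (b_j+\varepsilon_0)\,\varepsilon_{j-1}=o(\delta)\quad(1\le j\le J). \tag{10}$$

Since $b_j\ge\max\{\sqrt{K_j/n},K_0^{-s},\delta\}$ and $\kappa_J<1$, we also have

$$\varepsilon_0+\frac{\varepsilon_0^2}{b_j}+\frac{K_j\log^{10}n}{nb_j}=O(\omega^{-2}). \tag{11}$$

**Lemma 1** *With probability $1-O(\omega^{-2})$ we have $\|\tilde q-Q\|_2+\|q-Q\|_\infty\le C\varepsilon_0$. If $l=0$, the term $\omega\delta$ in $\varepsilon_0$ can be omitted.*

*Proof* Let $v_0=\Pi_0Q_0$ and $\zeta=K_0^{-s}+\delta\|l\|_\infty$. Then $\|v_0-Q\|_\infty\le C\zeta$, and $v_0$ is feasible in the definition of $\tilde q$. The excess risk

$$\mathcal E(v)=E\{\rho(Y-v(X))-\rho(Y-Q(X))\}=\int f(x)\int_{Q(x)}^{v(x)}\{F(y|x)-\tau\}\,dy\,dx$$

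satisfies

$$c\int\min\{|v-Q|^2,|v-Q|\}\le\mathcal E(v)\le C\|v-Q\|_2^2. \tag{12}$$

Put $r=\omega^3\sqrt{K_0/m}+\omega\zeta$. Every feasible $v$ has $|v-Q|\le2\omega$. If also $\|v-v_0\|_2=r$, then (12) gives $\mathcal E(v)-\mathcal E(v_0)\ge cr^2/\omega$.

Let $P_m$ be the empirical measure of the first subsample. Since $\rho$ is 1-Lipschitz, symmetrization and contraction (Ledoux and Talagrand 1991, Theorem 4.12) give, with independent random signs $\epsilon_i$,

$$E\sup\big|(P_m-P)\{\rho(Y-v(X))-\rho(Y-v_0(X))\}\big|\le4E\sup\Big|\frac1m\sum_i\epsilon_i(v-v_0)(X_i)\Big|\le4r\sqrt{dK_0/m}.$$

The suprema are over $v\in V_0$ with $\|v-v_0\|_2\le r$. By Markov's inequality, with probability $1-O(\omega^{-2})$ every feasible $v$ at distance $r$ from $v_0$ has larger empirical loss than $v_0$. Convexity then implies that $h=\tilde q-v_0$ satisfies $\|h\|_2\le r$.

Fix a first subsample with this property. Let $B$ be a slab in direction $k$, and let $h_B$ be the value of $P_{0,k}h$ on $B$. On $B$,

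$$\tilde q-h_B-Q=(h-P_{0,k}h)+(v_0-Q).$$

The function $h-P_{0,k}h$ does not depend on $x_k$. Hence the absolute value of the right side has conditional mean at most $Cr$ given $X\in B$. For $0<u\le1/M$ it follows that

$$\pm\big\{P(Y-\tilde q(X)\le-h_B\pm u\mid X\in B)-\tau\big\}\ge u/M-Cr .$$

Take $u=C'(r+\sqrt{K_0\log n/m})$ with $C'$ large. By Chernoff's bound, all $dK_0$ slabs contain at least $m/(2MK_0)$ points of the second subsample with probability $1-O(1/n)$. Hoeffding's inequality then gives $\max_B|t_B+h_B|\le u$ with probability $1-O(1/n)$. Finally,

$$q(x)-v_0(x)=\sum_{B\ni x}(t_B+h_B)-(d-1)\bar Ph,$$

and $u\le C(K_0^{-s}\log^4n+\omega\delta\|l\|_\infty)$. $\square$

From now on we condition on a pilot that satisfies the bound of Lemma 1. Define

$$w_j(x)=f(x)\int D_j(x,y)p(y|x)\,dy,\qquad e_j(x)=f(x)\int R_j(x,y)p(y|x)\,dy .$$

The functions $w_j$ and $e_0$ are now nonrandom, and $e_j=e_{j-1}-w_jU_j$. By Assumption 3, both $w$ and $w_j$ take values in $[M^{-2},M^2]$, and

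$$\|w_j-w\|_\infty\le C(b_j+\varepsilon_0),\qquad e_0=w(q-Q)+r_0,\qquad\|r_0\|_\infty\le C\varepsilon_0^2. \tag{13}$$

Define the operators

$$A_jv=v-\omega^{-1}\Pi_j(w_jv)\quad(v\in V_j),\qquad H_{j,t}=\omega^{-1}\sum_{u=0}^{t-1}A_j^u\,\Pi_j,$$

and put $\gamma=1-1/(M^2\omega)$.

**Lemma 2** *The operator $A_j$ is symmetric with spectrum in $[0,\gamma]$. The operators $H_{j,t}$ are bounded on $L^2$ and on $L^\infty$, uniformly in $n$, $j$ and $t$.*

*Proof* The $L^2$ statements follow from the bounds on $w_j$, since $\omega\ge M^2$ for large $n$.

Let $v\in V_j$ and $P=P_{j,k}$. We have $P\Pi_j=P$ and

$$P(w_jv)=(Pw_j)(Pv)+P\{w_j(v-Pv)\}.$$

As $v-Pv$ does not depend on $x_k$, the last term is bounded by $M^2\|v-Pv\|_1\le M^2\|v\|_2$. Therefore

$$\|PA_jv\|_\infty\le\gamma\|Pv\|_\infty+M^2\omega^{-1}\|v\|_2 .$$

Iteration gives $\|PA_j^uv\|_\infty\le(\gamma^u+u\gamma^{u-1}M^2/\omega)\|v\|_\infty$, and so

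$$\omega^{-1}\sum_{u\ge0}\|PA_j^uv\|_\infty\le(M^2+M^6)\|v\|_\infty .$$

The formula for $\Pi_j$ shows that $\|\Pi_jh\|_\infty\le2d\max_k\|P_{j,k}h\|_\infty\le2d\|h\|_\infty$ for every bounded $h$. This completes the proof. $\square$

In the next lemma, $Z=(X,Y)$ is a new independent observation, and expectations include the subsamples used for the corrections. Write $\bar e_j=Ee_j$.

**Lemma 3** *The following bounds hold.*

(a) $\|\bar e_J+\delta wl_J\|_2=o(\delta)$.

(b) $\operatorname{Var}\langle U_j,\varphi\rangle\le C\omega^2n^{-1}\|\Pi_j\varphi\|_2^2$ *for all $\varphi\in L^2$ and $1\le j\le J$.*

(c) $\sup_xE[\{\widehat R(Z)-R^*(Z)\}^2\mid X=x]=O(\omega^{-2})$.

*Proof* Given all earlier batches, the batch average in (3) has mean $\Pi_j(e_{j-1}-w_jU_{j,t-1})$. Let $\xi_{j,t}\in V_j$ be its deviation from this mean. The $\xi_{j,t}$ are martingale differences, and solving the recursion gives

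$$U_{j,t}=H_{j,t}e_{j-1}+\omega^{-1}\sum_{u=1}^tA_j^{t-u}\xi_{j,u}. \tag{14}$$

In particular $EU_{j,t}=H_{j,t}\bar e_{j-1}$. Since $J$ is fixed, Lemma 2 and induction on $j$ show that

$$\|\bar e_j\|_\infty+\max_t\|EU_{j,t}\|_\infty\le C\varepsilon_0,\qquad\|EU_j\|_2\le C\|\bar e_{j-1}\|_2. \tag{15}$$

*Proof of (a).* Summing the geometric series gives $\Pi_j\bar e_j=A_j^N\Pi_j\bar e_{j-1}$. As $\gamma^N\le1/n$, we obtain $\|\Pi_j\bar e_j\|_2\le1/n$. Write $\bar e_j=wa_j+r_j$, where

$$a_j=q-Q-\sum_{i\le j}EU_i,\qquad r_j=r_0-\sum_{i\le j}(w_i-w)EU_i .$$

By (13) and (15),

$$\|r_j\|_2\le C\varepsilon_0^2+C\sum_{i\le j}(b_i+\varepsilon_0)\|\bar e_{i-1}\|_2. \tag{16}$$

Let $\Pi_j^w$ be the projection onto $V_j$ in $L^2(w\,dx)$. Then

$$\|\Pi_j^wa_j\|_2\le M^2\|\Pi_j(wa_j)\|_2\le M^2(n^{-1}+\|r_j\|_2).$$

The functions $q,EU_1,\dots,EU_j$ belong to $V_j$, so

$$a_j-\Pi_j^wa_j=-(Q_0-\Pi_j^wQ_0)-\delta l_j .$$

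The first term on the right has norm $O(K_j^{-s})$. Consequently

$$\|\bar e_j+\delta wl_j\|_2\le C(K_j^{-s}+n^{-1}+\|r_j\|_2). \tag{17}$$

Suppose that $\|\bar e_i\|_2\le C\varepsilon_i$ for all $i<j$, which is true for $j=1$. Then (10) and (16) give $\|r_j\|_2=o(\delta)$, and (17) gives $\|\bar e_j\|_2\le C\varepsilon_j$. Thus $\|r_J\|_2=o(\delta)$, and (a) follows from (10) and (17).

*Proof of (b) and (c).* Put

$$\nu_{j,t}=\sup_xE[\{R_{j-1}(Z)-D_j(Z)U_{j,t}(X)\}^2\mid X=x].$$

Then $\nu_{1,0}\le1$ and $\nu_{j+1,0}=\nu_{j,N}$. For $\psi\in V_j$, the variable $\langle\xi_{j,t},\psi\rangle$ is the centered average of the $m_t$ conditionally i.i.d. terms $\psi(X_i)\{R_{j-1}(Z_i)-D_j(Z_i)U_{j,t-1}(X_i)\}$. Hence

$$E\langle\xi_{j,t},\psi\rangle^2\le M\nu_{j,t-1}\|\psi\|_2^2/m_t .$$

We argue by induction on $(j,t)$ in lexicographic order. Assume that all earlier values of $\nu$ are at most $4$ and that (b) holds at the levels $i<j$. The terms in (14) are uncorrelated, and $e_{j-1}=e_0-\sum_{i<j}w_iU_i$. By Lemma 2,

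$$\operatorname{Var}\langle U_{j,t},\varphi\rangle\le C\|\Pi_j\varphi\|_2^2\Big\{\frac{\omega^2}n+\frac1{\omega^2}\sum_{u=1}^t\frac{\gamma^{2(t-u)}}{m_u}\Big\}, \tag{18}$$

where $C$ does not depend on $t$. For $t=N$, the second term in braces is at most

$$\frac4{\omega^2m}\sum_{i\ge0}(i+1)^2\gamma^i\le\frac{C\omega}m\le\frac{C\omega^2}n .$$

This is (b) at level $j$. For any $t$, the same term is at most $4N^3/m\le Cn^{-1}\log^{10}n$. Taking $\varphi=\Pi_j(x,\cdot)$ in (18) and using (15), we get

$$\sup_xEU_{j,t}(x)^2\le C(\varepsilon_0^2+K_jn^{-1}\log^{10}n).$$

Since $E[D_j(Z)^2\mid X=x]\le M/(2b_j)$, it follows from (11) that

$$\sup_xE[D_j(Z)^2U_{j,t}(X)^2\mid X=x]=O(\omega^{-2}). \tag{19}$$

Minkowski's inequality, with (19) at this and the earlier levels, gives $\nu_{j,t}^{1/2}\le1+O(1/\omega)\le2$. This closes the induction.

Finally, $E[\{R_0(Z)-R^*(Z)\}^2\mid X=x]\le C\varepsilon_0$. So (11) and (19) imply (c). $\square$

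We can now prove (6). Let $e=e_J$, and let $e'$ be its counterpart for $\widehat R'$. These functions are independent and have the same mean $\bar e$, with $\|\bar e\|_2\le C\delta$. We have $e-\bar e=-\sum_jw_j(U_j-EU_j)$, so Lemma 3(b) gives

$$E\langle e-\bar e,\varphi\rangle^2\le\frac{C\omega^2}n\sum_j\|\Pi_j(w_j\varphi)\|_2^2\le\frac{C\omega^2}n\|\varphi\|_2^2. \tag{20}$$

Take $\varphi=\Lambda(x,\cdot)$. Each one-dimensional marginal integral of $w_j\varphi$ is bounded by $C/g$ and supported in an interval of length $2g$. The formula for $\Pi_j$ therefore gives $\|\Pi_j(w_j\varphi)\|_2^2\le C/g$. Integrating the first bound in (20) over $x$, we obtain

$$E\|\mathcal L(e-\bar e)\|_2^2\le\frac{C\omega^2}{ng}. \tag{21}$$

Given all reserved subsamples, $T_n-T_n^*$ is a U-statistic with kernel

$$\Gamma(z,z')=\Lambda(x,x')\{\widehat R(z)\widehat R'(z')-R^*(z)R^*(z')\}$$

and mean $\theta=\langle e,\mathcal Le'\rangle$. By Lemma 3(a),

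$$E\theta=\langle\bar e,\mathcal L\bar e\rangle=\delta^2(\mu_n+o(1)).$$

Expand $\theta$ around $\bar e$. The two linear terms are bounded by (20). For the bilinear term, apply (20) conditionally on $e'$ and then use (21). The result is

$$\operatorname{Var}\theta\le C\Big(\frac{\omega^2\delta^2}n+\frac{\omega^4}{n^2g}\Big). \tag{22}$$

Integrating out one argument of $\Gamma$ leaves $\widehat R(z)\mathcal Le'(x)$ or $\widehat R'(z')\mathcal Le(x')$. By independence of the copies, Lemma 3(c) and (21), each has second moment at most $C(\delta^2+\omega^2/(ng))$. Next write

$$\Gamma(z,z')=\Lambda(x,x')\big\{(\widehat R-R^*)(z)\widehat R'(z')+R^*(z)(\widehat R'-R^*)(z')\big\}.$$

Given the two predictors, the factors in each product are independent. Lemma 3(c) thus gives $E\Gamma^2\le Cg^{-d}\omega^{-2}$. Hoeffding's variance formula yields

$$E(T_n-T_n^*-\theta)^2\le\frac Cn\Big(\delta^2+\frac{\omega^2}{ng}\Big)+\frac C{n^2g^d\omega^2}. \tag{23}$$

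Multiplied by $\delta^{-4}=n^2g^d$, the right sides of (22) and (23) are at most

$$C(\omega^2g^{d/2}+\omega^4g^{d-1}+\omega^{-2})=O(\omega^{-2}),$$

because $d\ge2$ and $g\le\omega^{-6}$. Chebyshev's inequality and Lemma 1 prove (6). $\square$

## Appendix B: proof of Theorem 3 and Proposition 1

*Proof of Theorem 3.* The grid has at most $\omega$ points. By (6) and a union bound, $ng^{d/2}(T_n-T_n^*)-\mu_n\to0$ in probability uniformly on the grid. The ratio $\hat\sigma_n/\sigma_n$ does not depend on $\tau$, and the mesh tends to zero. In view of (9), it suffices to show that $G_n(h_\tau)/(\tau(1-\tau))$ converges weakly to $\mathbb G$.

The finite-dimensional distributions converge by (8) and linearity in $h$. For $\tau\le\tau'$ we have $\iint h_\tau h_{\tau'}=\tau^2(1-\tau')^2$, which gives the stated covariance.

The processes $(I\{F_i\le\tau\}-\tau)/(1-\tau)$ are independent martingales in $\tau$, and they are independent of the predictors. Hence $M_n(\tau)=G_n(h_\tau)/(1-\tau)^2$ is a martingale with variance $\tau^2/(1-\tau)^2$. By Doob's inequality and (8), for $[t,t']\subset\mathcal T$,

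$$\limsup_nE\sup_{t\le\tau\le t'}|M_n(\tau)-M_n(t)|^4\le C(t'-t)^2 .$$

Summing over a fine partition of $\mathcal T$ proves asymptotic equicontinuity. $\square$

*Proof of Proposition 1.* Let $P_{\mathcal I}$ be the empirical measure on $\mathcal I$. Since $\mathcal E\ge0$,

$$\Delta_n\le P_{\mathcal I}|\tilde q-Q|+\sup_{v\in\mathcal S_n}\big|(P_{\mathcal I}-P)\{\rho(Y-v(X))-\rho(Y-Q(X))\}\big| .$$

If $l=0$, the first term is $O_P(K_0^{-s}\log^4n)$ by Lemma 1. There are at most $\log^dn$ cubes, so the contraction argument of Lemma 1 bounds the second term by $O_P(n^{-1/2}\log^{1+d/2}n)$. Thus $P(\Delta_n>1/\log n)\to0$, and Theorem 1 gives the level.

Under a fixed alternative, let $a$ be the infimum of $\mathcal E$ over bounded additive functions. If $a=0$, then by (12) $Q$ is an $L^1$ limit of additive functions. This is impossible, because the additive functions are the range of an $L^1$-continuous projection. So $a>0$. By (12) there is a fixed dyadic step function $v$ with $\mathcal E(v)\le a/2$, and $v\in\mathcal S_n$ for large $n$. For this $v$ the summands in $\Delta_n$ are bounded by $C\log n$. Chebyshev's inequality, given $\tilde q$, shows that $\Delta_n\ge a/2-o_P(1)$. $\square$

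## Appendix C: proof of Theorem 4

Part (a) perturbs the design and the regression with common random signs, as in Robins et al. (2009). Part (b) matches moments up to a fixed order, a strategy used for variance estimation under rough designs by Aronow and Lopatto (2026). Lemma 4 adapts the argument of Erdős et al. (1979) for densities of connected graphs. The notation in this appendix is independent of Appendix A.

We use conditional densities $p_0(y)+Q(x)p_1(y)$, where

$$p_0=I_{[-\tau,1-\tau]},\qquad p_1=-\frac2\tau I_{[-\tau,-\tau/2]}+\frac2{1-\tau}I_{[(1-\tau)/2,\,1-\tau]} .$$

In both constructions $\|Q\|_\infty\to0$. For $-\tau/2\le y\le(1-\tau)/2$ we have $F(y|x)=\tau+y-Q(x)$. So $Q$ is the conditional $\tau$-quantile, and part 2 of Assumption 3 holds for large $n$. The design density will be proportional to a function $W$ with values in $[1/3,2/3]$, so part 1 holds as well.

Consider the following larger experiment. Draw $4n$ independent uniform points $x_i$ and retain each with probability $W(x_i)$. Attach a response to each retained point. All positions and all marks, meaning retention indicators and responses, are observed. With probability tending to one at least $n$ points are retained, and the first $n$ of them form an i.i.d. sample from the model. It therefore suffices to find priors on $\mathcal P_n(0)$ and $\mathcal P_n(l)$ whose mixtures in the larger experiment have total variation distance $o(1)$.

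For an integer $K$, let $\psi_0,\dots,\psi_K$ be the piecewise linear hat functions with knots $r/K$. They sum to one.

### Proof of (a)

Let $K=\lfloor(12\delta)^{-1/s}\rfloor$ and $\Theta(x)=\sum_r\xi_r\psi_r(x_1)$, with independent random signs $\xi_r$. Then $|\Theta|\le1$ and $v(x)=E\Theta(x)^2\in[1/2,1]$. Under both priors take

$$W=\frac12+\frac{\Theta\, l}{12Mv}.$$

Under the null prior take $Q=6M\delta\Theta$. This function is additive, with Hölder constant at most $12M\delta K^s\le M$. Under the alternative take $Q=\delta l$. In both cases $EW=1/2$ and $E(WQ)=\delta l/2$.

Condition on the positions. Call a point isolated if its first coordinate is more than $2/K$ away from those of all other points. The mark of an isolated point is independent of all other marks, and by the last two identities it has the same law under both priors. Given the signs, every other point contributes $O(\delta^2)$ to the Kullback–Leibler divergence. The expected number of these points is $O(n^2/K)$. By convexity, the divergence between the mixtures is $O(n^2\delta^{2+1/s})=o(1)$. Pinsker's inequality finishes the proof. $\square$

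### Proof of (b)

Choose $\eta>0$ with $s(1+\eta)<\beta$, and an integer $u_0>1/\eta$. Call the values of $l$ *colors*.

A *pattern* $H$ is a connected hypergraph with between $1$ and $u_0$ edges and no isolated vertices. Each edge $e$ is an ordered quadruple of distinct vertices and has a color $c_e$. Repeated edges are allowed. We equip $H$ with exponents $\nu(v)\in\{0,\dots,u_0\}$ at its vertices. The pairs $(H,\nu)$ fall into finitely many isomorphism classes, say $D$.

Give the vertices independent uniform types $\xi_v\in\{1,\dots,T\}$. Let $a$ be a real function of the type, and let $\mathsf W$ be a real array indexed by a color and four types. Define

$$\Phi_{H,\nu}(\mathsf W,a)=E\Big[\prod_e\mathsf W(c_e;\xi_e)\prod_va(\xi_v)^{\nu(v)}\Big],$$

where $\xi_e$ is the quadruple of types on $e$. Let $\Phi\in\mathbb R^D$ be the vector of these moments.

**Lemma 4** *There are $T$, $a$ and an array $\mathsf W$ with entries in $(1/3,2/3)$ at which the derivative of $\Phi(\cdot,a)$ has rank $D$.*

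*Proof* First take $4u_0$ types. We claim that the polynomials $\Phi_{H,\nu}$ in $(\mathsf W,a)$ are linearly independent. Suppose there were a nontrivial relation, and choose in it a pair $(H,\nu)$ with the most vertices. An injective assignment of types produces a monomial from which $(H,\nu)$ can be read off up to isomorphism. Any other pair in the relation has no more vertices, so it could produce this monomial only by an injective assignment. It would then be isomorphic to $(H,\nu)$. The monomial therefore cannot cancel, which proves the claim.

Hence there are $(\mathsf W_i,a_i)$, $i=1,\dots,D$, for which the vectors $\Phi(\mathsf W_i,a_i)$ are linearly independent. Now take $D$ disjoint groups of $4u_0$ types, and let $a=a_i$ on group $i$. Let the array equal $\lambda_i\mathsf W_i$ if all four types are in group $i$, and zero if they are not all in one group. If $H$ has $v(H)$ vertices and $e(H)$ edges, connectedness gives

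$$\Phi_{H,\nu}=D^{-v(H)}\sum_{i=1}^D\lambda_i^{e(H)}\,\Phi_{H,\nu}(\mathsf W_i,a_i).$$

The Jacobian with respect to $\lambda$ is nonsingular at $(1,\dots,1)$. So some $D\times D$ minor of the derivative of $\Phi(\cdot,a)$ is a nonzero polynomial in $\mathsf W$. Such a polynomial cannot vanish on an open box. $\square$

Fix $T,a,\mathsf W$ as in Lemma 4, and put

$$K=\lceil n^{1+\eta}\rceil,\qquad A=K^{-s}/\log n,\qquad t=\delta/A\to0 .$$

Call $H$ *solvable* if there is a function $\theta$ on its vertices such that every edge $e=(v_1,v_2,v_3,v_4)$ satisfies

$$\theta(v_1)=\theta(v_2),\qquad\theta(v_3)=\theta(v_4),\qquad\theta(v_1)+\theta(v_3)=c_e .$$

Let $\theta_H$ be the solution of least Euclidean norm, or zero if there is no solution. This choice respects isomorphisms. By Lemma 4 and the inverse function theorem, for large $n$ there is an array $\mathsf W'$ with entries in $(1/3,2/3)$ such that, for all $(H,\nu)$,

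$$\Phi_{H,\nu}(\mathsf W',a)=E\Big[\prod_e\mathsf W(c_e;\xi_e)\prod_v\{a(\xi_v)+t\theta_H(v)\}^{\nu(v)}\Big]. \tag{24}$$

We now define the priors. Assign independent uniform types to the vertices $(k,r)$, where $k\in\{1,2\}$ and $0\le r\le K$. A point $x$ whose $k$th coordinate lies in $[r_k/K,(r_k+1)/K)$ for $k=1,2$ determines the edge

$$e(x)=\big((1,r_1),(1,r_1+1),(2,r_2),(2,r_2+1)\big)$$

with color $l(x)$. Put

$$Q_\xi(x)=A\sum_{k=1}^2\sum_{r=0}^Ka(\xi_{k,r})\psi_r(x_k).$$

This function is additive, and its components have Hölder constants $O(AK^s)=o(1)$.

- Under the null prior, let $W(x)=\mathsf W'(l(x);\xi_{e(x)})$ and $Q=Q_\xi$.
- Under the alternative prior, let $W(x)=\mathsf W(l(x);\xi_{e(x)})$ and $Q=Q_\xi+\delta l$.

We claim that, with probability tending to one, every connected collection of the $4n$ edges has at most $u_0$ members and is solvable. Consider a set of $u$ points. Sharing a vertex $(1,r)$ generates a partition of this set into $n_1$ classes, and sharing a vertex $(2,r)$ generates one into $n_2$ classes. Form the bipartite multigraph whose nodes are these classes and whose edges are the points. For a connected collection we have $n_1+n_2\le u+1$, with equality exactly when the multigraph is a tree. On a tree, the equations for $\theta$ can be solved one edge at a time, with $\theta$ constant on the vertices of each class.

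Two points that share a vertex are within $2/K$ in the corresponding coordinate, and the two coordinates are independent. A union bound over spanning forests of the classes shows that the expected number of sets with given $u,n_1,n_2$ is $O(n^uK^{n_1+n_2-2u})$. This is $O((n/K)^u)=o(1)$ if $n_1+n_2\le u$. For connected collections with $u=u_0+1$ it is $O(n^{1-\eta u_0})=o(1)$. Every larger connected collection contains a connected one of size $u_0+1$, so the claim follows.

Fix positions with the claimed property. The mixture density of the marks is

$$E\Big[\prod_{i\text{ deleted}}\{1-W(x_i)\}\prod_{i\text{ retained}}W(x_i)\{p_0(y_i)+Q(x_i)p_1(y_i)\}\Big].$$

It is a linear combination, with the same coefficients under both priors, of the terms

$$E\Big[\prod_{i\in G}W(x_i)\prod_{i\in G'}Q(x_i)\Big],\qquad G'\subset G\subset\{1,\dots,4n\}. \tag{25}$$

These terms factorize over the connected components of $G$. We may therefore assume that $G$ forms a solvable pattern $H$.

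Under the null prior, $\prod_{i\in G'}Q(x_i)$ is a polynomial of degree at most $u_0$ in the variables $a(\xi_v)$. Replace each $a(\xi_v)$ by $a(\xi_v)+t\theta_H(v)$. Because the hat functions sum to one, this adds exactly $At\,l(x_i)=\delta l(x_i)$ to $Q_\xi(x_i)$ for every $i\in G$. By (24), the term (25) has the same value under both priors.

Thus the two conditional laws of the marks coincide on a set of positions whose probability tends to one. The total variation distance between the mixtures tends to zero. $\square$
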